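# Quantum Tomography with Partial Positivity Has a Sharp Compression Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank quantum state can be identified from few measurements, and for suitable measurements the positivity of the density matrix is enough to single it out. Positivity is a continuum of inequalities, and we ask how many of them are needed. We replace it by $N$ matrix inequalities of size $k\times k$ and determine, including the leading constant, how many measurements then identify every state of rank $r$ in dimension $d$. For a class of measurements that includes random Pauli observables, the answer is $rd^2/K$, where $K=4k\cosh^2u$ and $k(\sinh 2u-2u)=\ln N$. Random inequalities attain this threshold, and inequalities tailored to the measurement cannot improve on it. Up to constants, the lower bound holds for every measurement that permits robust recovery. We also show that auxiliary variables can reduce the required number of inequalities from stretched-exponential to polynomial for approximate recovery of pure states.

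## I. Introduction

A density matrix of rank $r$ in dimension $d$ has about $2rd$ free parameters. Compressed sensing recovers it from a comparable number of expectation values by minimizing the nuclear norm [1–4]. Kalev, Kosut and Deutsch [5] showed that the minimization is not the essential ingredient. When the trace is known and the measurement satisfies a restricted isometry property, only one positive matrix agrees with the data. This extended earlier results for rank one [6], and robust versions followed [7,8].

These results impose positivity in full. One could instead require that a list of unmeasured probabilities be nonnegative, or that certain submatrices or reduced density matrices be positive. How much compression does such a list provide?

The closest earlier work concerns approximation of the positive cone as a whole. Blekherman *et al.* [9] bounded the distance from this cone of matrices whose $k\times k$ principal submatrices are positive. Song and Parrilo [10], extending Fawzi [11], proved that a constant-factor approximation needs superpolynomially many small constraints. They noted that their bounds do not address approximations adapted to the problem data. Chandrasekaran and Jordan [12] studied, for denoising, how weaker relaxations can be offset by more samples. These works do not determine when a relaxation identifies a state exactly. A poor approximation of the cone may still do so, and the constraints may be chosen after the measurement is known.

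Here we find the threshold. It depends on the number and size of the constraints through a single quantity, which comes from the large deviations of the top eigenvalue of a Gaussian random matrix.

## II. Results

### Partial positivity

A *test of size $k$* is a constraint $\Phi(X)\ge0$ that every state satisfies, where $\Phi$ is a linear map from $d\times d$ to $k\times k$ Hermitian matrices. On unit-trace matrices, every valid $k\times k$ linear matrix inequality has this form. Tests of size 1 are linear inequalities, and tests of size 2 are second-order cone constraints. A *random test* is $V^\dagger XV\geq0$, where $V$ is a $d\times k$ standard complex Gaussian matrix.

Let ${\cal A}[X]_i={\rm Tr}(A_iX)$, $i=1,\dots,m$, be a sensing map. We want every state $\rho$ of rank at most $r$ to be the only unit-trace Hermitian matrix that reproduces its record and passes the tests. The tests may depend on $\cal A$, but not on the record. With the single test $X\geq 0$, this is the rank-$r$ strict informational completeness of [5].

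Finitely many tests of size $k\le r$ give no compression, because they are all inactive at a generic rank-$r$ state (Supplementary Section C; compare [13]). We therefore take $k>r$. Define the *strength* $K$ of $N$ tests of size $k$ by

$$K=4k\cosh^2u,\qquad k(\sinh2u-2u)=\ln N,\qquad u\ge0. \tag{1}$$

The strength is always of order $k+\ln N$. It is asymptotic to $2\ln N$ when $k\ll\ln N$, and to $4k$ when $\ln N\ll k$.

### The exchange between positivity and measurements

Call $\cal A$ *tight* if the $A_i$ are traceless and ${\rm Tr}(A_iA_j)=(d^2/m)\,\delta_{ij}$. Any set of distinct nonidentity Pauli observables is tight after rescaling. We write $\delta_s$ for the restricted isometry constant of rank $s$ (see Methods). A *random rank-$r$ state* is $\Gamma\Gamma^\dagger/{\rm Tr}(\Gamma\Gamma^\dagger)$, where $\Gamma$ is a $d\times r$ standard complex Gaussian matrix.

**Theorem 1.** For each $0<\epsilon<1$ there are $c,C>0$ with the following property. Let $d\ge C$, $r<k\le d$, $N\ge d^{C}$ and $r\le c\min(K,d)$. Consider tight sensing maps with $\delta_{2r+1}\le c/\sqrt r$.

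(i) With probability at least $1-1/N$, a list of $N$ independent random tests of size $k$ works for all such maps with $m\ge(1+\epsilon)rd^2/K$. That is, every state $\rho$ of rank at most $r$ and every unit-trace $X$ passing the tests obey

$$\|X-\rho\|_{\rm F}\le C\,\|{\cal A}[X-\rho]\|_2. \tag{2}$$

(ii) If $m\le(1-\epsilon)rd^2/K$, every list of $N$ tests of size $k$ fails. With probability at least $1-e^{-cK}-e^{-cd}$, a random rank-$r$ state $\rho$ has the same record as a unit-trace $X$ that passes all the tests and satisfies $\|X-\rho\|_{\rm F}\ge(1-\epsilon)\|\rho\|_{\rm F}$.

The proof is in Supplementary Sections A–C. The matrix in part (ii) is the linear-inversion estimate, in which all unmeasured expectation values are set to zero. Inside a random $k$-dimensional subspace it resembles $(\mathbb 1+\sqrt{m/(rd^2)}\,G)/d$, where $G$ is drawn from the Gaussian unitary ensemble (GUE). The most negative eigenvalue among $N$ independent copies of $G$ is about $-\sqrt K$, which explains Eq. (1). Part (ii) says that no other tests expose this estimate sooner. Part (i) says that once random tests expose it, they exclude every other false solution too, for all low-rank states at once.

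### Robustness and general sensing maps

Suppose the record is $\boldsymbol f={\cal A}[\rho]+\boldsymbol e$, where $\boldsymbol e$ contains both noise and the effect of any departure from low rank. Any unit-trace $X$ that passes the tests and fits $\boldsymbol f$ as well as $\rho$ does is within $2C\|\boldsymbol e\|_2$ of $\rho$, by Eq. (2). Constrained least squares is therefore robust, with no regularizer.

Tightness is needed only for the exact constant and for exact agreement with the record in part (ii). For robust recovery, the same scaling holds without it.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following hold.

(i) Let $d,r,k,N$ satisfy the conditions of Theorem 1 with these constants. With probability at least $1-1/N$, a list of $N$ random tests of size $k$ gives Eq. (2) for every sensing map with $\delta_s\le1/2$ for some $s\ge Cr(1+d/K)$.

(ii) Let $r\le d/4$ and $m\le d^2/16$. Let $\cal A$ be any sensing map, scaled so that $\|{\cal A}[\sigma]\|_2\le1$ for all states $\sigma$. If some $N$ tests of size $k$ give Eq. (2) with constant $\kappa$, then

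$$m\ge c\,rd^2/(\kappa^2K).$$

Gaussian maps have $\delta_s\le1/2$ with $m=O(sd)$ [2]. For $K\le d$ and bounded $\kappa$, the two parts therefore match up to a constant factor.

### The role of auxiliary variables

A test constrains the density matrix directly. A convex program may also introduce new variables, and this can defeat the lower bound in Theorem 1.

**Theorem 3.** Let $\cal A$ be tight with $\delta_2\le1/2$. There is an explicit system of $O(d^3)$ linear matrix inequalities of size at most 3, in $X$ and auxiliary variables, for which every state is feasible. The system depends only on $\cal A$. If $\rho$ is pure and $X$ is feasible with ${\cal A}[X]={\cal A}[\rho]$, then

$$\|X-\rho\|_{\rm F}\le10\,\delta_2\,d^2/m.$$

The construction, given in Supplementary Section D, uses the fact that a pure state is close to the square of ${\cal A}^*{\cal A}[\rho]$.

### Example: Pauli tomography of $n$ qubits

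Let $d=2^n$ and measure $m$ distinct random nonidentity Pauli observables. Fix $r$ and take $d\ln^6d\ll m\ll d^2/\ln d$. Liu's bound [4, Eq. (13)] gives $\mathbb E\,\delta_s=O\big(\sqrt{d\ln^6d/m}\big)$ for fixed $s$. It carries over to sampling without replacement because $\delta_s$ is a convex function of ${\cal A}^*{\cal A}$ [14], and excluding the identity changes it by at most a factor of two.

Theorem 1 thus applies with probability tending to one. For any fixed $k>r$, the least number of tests that identifies every state of rank at most $r$ satisfies

$$\ln N=\big(\tfrac12+o(1)\big)\,rd^2/m.$$

With polynomially many tests, of sufficiently large polynomial degree, the required size is arbitrarily close in ratio to $rd^2/(4m)$.

For instance, take $m=d^{7/4}$ and a typical pure state. Tests of size 3 leave an error close to one until there are $\exp[(\frac12-o(1))d^{1/4}]$ of them. The $O(d^3)$ constraints of Theorem 3 bring the error down to $O(d^{-1/8}\ln^3d)$ for every pure state.

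## III. Discussion

Positivity can be traded against measurements at a definite rate. Tests of strength $K$ reduce the number of expectation values from $d^2$ to $rd^2/K$, so enlarging the tests pays linearly and adding tests pays logarithmically. Reaching $m=O(rd)$ with a dimension-independent error constant requires tests of size proportional to $d$, or exponentially many tests. In this sense the guarantee of [5] needs a fixed fraction of the full strength of positivity.

Two questions remain open. We do not know whether polynomial-size programs with small blocks and auxiliary variables can give exact recovery from generic measurements, or can go below the exponent $5/3$ at which Theorem 3 starts to apply. Also, our sharp threshold concerns expectation values. It does not cover the outcome frequencies of Pauli bases used in the simulations of [5].

## IV. Methods

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and set $L=\ln N$ and $\mu=m/d^2$. Standard Gaussian vectors and matrices have independent complex entries of variance one. The constants $c,C$ may change from line to line.

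**Restricted isometries.** The constant $\delta_s$ is the least number such that $\big|\|{\cal A}[M]\|_2^2-\|M\|_{\rm F}^2\big|\le\delta_s\|M\|_{\rm F}^2$ for all Hermitian $M$ of rank at most $s$. If the ranks of $M$ and $M'$ sum to at most $s$, polarization gives

$$|\langle{\cal A}[M],{\cal A}[M']\rangle-{\rm Tr}(MM')|\le\delta_s\|M\|_{\rm F}\|M'\|_{\rm F}. \tag{3}$$

If $\delta_s\le1/2$, every Hermitian $M$ satisfies

$$\|M\|_{\rm F}\le2\|{\cal A}[M]\|_2+3\|M\|_*/\sqrt s. \tag{4}$$

This is the usual argument [1,2]: sort the eigenvalues by modulus into blocks of $s$, and note that the Frobenius norms of the blocks after the first sum to at most $\|M\|_*/\sqrt s$. For a tight map, $\mu{\cal A}^*{\cal A}$ is an orthogonal projection, so $\|{\cal A}[M]\|_2\le\|M\|_{\rm F}/\sqrt\mu$.

**Gaussian quadratic forms.** For Hermitian $F$ and standard Gaussian $g$, let $\xi=g^\dagger Fg-{\rm Tr}F$. Bernstein's inequality gives

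$$\Pr\big(|\xi|>2\|F\|_{\rm F}\sqrt y+2\|F\|y\big)\le2e^{-y}. \tag{5}$$

Since $\mathbb E\xi^4\le9(\mathbb E\xi^2)^2$, Hölder's inequality gives $\mathbb E\max(-\xi,0)=\frac12\mathbb E|\xi|\ge\frac16(\mathbb E\xi^2)^{1/2}$. By Cauchy–Schwarz,

$$\Pr(\xi\le0)\ge1/36. \tag{6}$$

Let $Y$ be a random $k\times k$ Hermitian matrix. Suppose that for each unit vector $z$, $z^\dagger Yz$ is distributed as such a form with $\|F\|_{\rm F}\le\alpha$ and $\|F\|\le\beta$. Apply Eq. (5) with $y=4K$ on a $1/4$-net of size at most $e^{5k}$. Whenever $K\geq4k$, this gives

$$\Pr\big(\|Y\|>8\alpha\sqrt K+16\beta K\big)\le e^{-2K}. \tag{7}$$

**The largest GUE eigenvalue.** Let $G$ be a $k\times k$ GUE matrix, normalized so that ${\rm Tr}(BG)$ has variance $\|B\|_{\rm F}^2$. Gaussian concentration gives $\mathbb Ee^{s\lambda_{\max}(G)}\le e^{Cs\sqrt k+s^2/2}$ for $s>0$. As $k\to\infty$, $\lambda_{\max}(G)/\sqrt k$ tends to 2. It obeys a large deviation principle with speed $k$ and rate $I(x)=\int_2^x\sqrt{v^2-4}\,dv$ for $x\ge2$, and infinite rate for $x<2$ [15].

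Equation (1) says that $K=kx^2$ where $kI(x)=L$. Equivalently,

$$K(k,L)=2L+2k(1+2u+e^{-2u})\ge2L+4k.$$

This function is homogeneous of degree one, and it is continuous on the closed quadrant with $K(0,L)=2L$. For each $0<\epsilon<1$ there is $c>0$ such that, whenever $K$ is large enough,

$$\Pr\big(\lambda_{\max}(G)\ge(1-\epsilon)\sqrt K\big)\ge\min\big(\tfrac12,e^{-L+cK}\big), \tag{8}$$

$$\inf_{s>0}\mathbb E\,e^{s(\lambda_{\max}(G)-(1+\epsilon)\sqrt K)}\le e^{-L-cK}. \tag{9}$$

It suffices to check these along sequences with $K\to\infty$ on which $k/K$ converges.

If $k/K\to0$, then $L/K\to1/2$. The entry $G_{11}$ gives Eq. (8), and the concentration bound with $s=\sqrt K$ gives Eq. (9).

Otherwise $\sqrt{K/k}\to x\ge2$. If $(1-\epsilon)x<2$, the probability in Eq. (8) tends to one. If not, Eq. (8) follows because $I$ is continuous and strictly increasing on $[2,\infty)$. For Eq. (9), take $s=\sqrt k\,I'((1+\epsilon)x)$. Varadhan's lemma and convexity of $I$ give the exponent $-kI((1+\epsilon)x)+o(k)$.

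## Supplementary Information

### Section A: Matrices of Gaussian quadratic forms

Both halves of Theorem 1 rest on a comparison with the GUE. Large deviations of top eigenvalues beyond the Gaussian ensembles were studied by other methods in [16]. We use a discrete form of Itô's representation, together with the smooth-maximum proof of the Sudakov–Fernique inequality [17].

Let $\cal B$ consist of the $k\times k$ matrices $zz^\dagger$ and $(zz^\dagger-z'z'^\dagger)/\sqrt2$, where $z,z'$ are unit vectors and $z\perp z'$.

**Lemma 1.** For each $0<\epsilon<1$ there are $\gamma,c\in(0,1)$ such that the following hold when $K=K(k,L)$ is large enough.

(a) Let $F$ be Hermitian with $\|F\|_{\rm F}=1$ and $\|F\|\le\gamma/\sqrt K$. If $\Gamma$ is standard Gaussian with $k$ columns, then

$$\Pr\big(\lambda_{\max}(\Gamma^\dagger F\Gamma)\ge{\rm Tr}F+(1-\epsilon)\sqrt K\big)\ge p:=\tfrac14e^{-(1-c)L}.$$

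(b) Let $B\mapsto F(B)$ be a linear map between spaces of Hermitian matrices, with $\|F(B)\|_{\rm F}\le1$ and $\|F(B)\|\le\gamma/\sqrt K$ for $B\in\cal B$. Define $Y$ by ${\rm Tr}(BY)=g^\dagger F(B)g-{\rm Tr}F(B)$, with $g$ standard Gaussian. Then

$$\Pr\big(\lambda_{\max}(Y)\ge(1+\epsilon)\sqrt K\big)\le e^{-L-cK}.$$

*Proof.* The matrix $Y=\Gamma^\dagger F\Gamma-({\rm Tr}F)\mathbb 1$ in (a) is the case $F(B)=B^{\mathsf T}\otimes F$ of (b), so we begin with a common decomposition.

Fix an integer $\ell$. Write $g=(g_1+\dots+g_\ell)/\sqrt\ell$ with independent standard Gaussian $g_a$, and put $h_a=g_1+\dots+g_{a-1}$. Then $Y=Y_0+\sum_{a=2}^\ell Y_a$, where

$${\rm Tr}(BY_0)=\frac1\ell\sum_{a=1}^{\ell}\big(g_a^\dagger F(B)g_a-{\rm Tr}F(B)\big),\qquad{\rm Tr}(BY_a)=\frac2\ell\,{\rm Re}\,g_a^\dagger F(B)h_a.$$

By Eq. (7), $\|Y_0\|\le24\sqrt{K/\ell}$ except with probability $e^{-2K}$. Given $g_1,\dots,g_{a-1}$, the matrix $Y_a$ is centered Gaussian.

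*Part (a).* In matrix notation, $Y_a=(\Gamma_a^\dagger FS_a+S_a^\dagger F\Gamma_a)/\ell$, where $S_a=\Gamma_1+\dots+\Gamma_{a-1}$. The dimension of $F$ is at least $K/\gamma^2\ge k$. We may therefore write $FS_a=\sqrt{a-1}\,O_aR_a$, with $O_a$ an isometry and $R_a\ge0$.

The matrix $F^2$ has trace one, Frobenius norm at most $\gamma/\sqrt K$, and operator norm at most $\gamma^2/K$. Equation (7) gives $\|R_a-\mathbb 1\|\le\|R_a^2-\mathbb 1\|\le24\gamma$, except with probability $e^{-2K}$.

Each $\Xi_a=\Gamma_a^\dagger O_a$ is a standard Gaussian $k\times k$ matrix independent of $\Gamma_1,\dots,\Gamma_{a-1}$, so the $\Xi_a$ are independent. Equation (7) also gives $\|\Xi_a\|\le C\sqrt K$, except with probability $e^{-2K}$. We have

$$Y_a=\frac{\sqrt{a-1}}\ell\,(\Xi_aR_a+R_a\Xi_a^\dagger).$$

Replacing each $R_a$ by $\mathbb 1$ turns $\sum_{a\geq2}Y_a$ into $\sqrt{1-1/\ell}\,G$, where $G$ is exactly GUE. Thus

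$$\big\|Y-\sqrt{1-1/\ell}\,G\big\|\le C(\ell^{-1/2}+\gamma\sqrt\ell)\sqrt K$$

except with probability $2\ell e^{-2K}$. Choose $\ell$ large and then $\gamma$ small, and apply Eq. (8) with $\epsilon/2$. Since $K\ge2L$, the claim follows.

*Part (b).* Fix a small $\epsilon_1>0$. The set $\cal B$ has an $\epsilon_1$-net in nuclear norm of size at most $(C/\epsilon_1)^{4k}$. Apply Eq. (5) to $F(B)^2$ on this net. If $\gamma$ is small enough, then except with probability $e^{-K}$ all net points satisfy $\|F(B)h_a\|_2\le(1+\epsilon_1)\sqrt{a-1}$.

A Hermitian matrix of nuclear norm at most $\epsilon_1$ is a combination of matrices $zz^\dagger$ with total absolute weight at most $\epsilon_1$. The bound on the net therefore gives

$$\sup_{B\in\cal B}\|F(B)h_a\|_2\le\frac{1+\epsilon_1}{1-\epsilon_1}\sqrt{a-1}=:b\sqrt{a-1}. \tag{10}$$

Let $\tilde Y_a=Y_a$ when Eq. (10) holds, and $\tilde Y_a=0$ otherwise. Put $\sigma_a^2=2b^2(a-1)/\ell^2$. Every difference of two rank-one projectors is a multiple of an element of $\cal B$. So, given $g_1,\dots,g_{a-1}$, the Gaussian process $z^\dagger\tilde Y_az$ has variances and increment variances no larger than those of $\sigma_az^\dagger Gz$. We claim that, conditionally, for every fixed Hermitian $M$ and $s>0$,

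$$\mathbb E\,e^{s\lambda_{\max}(M+\tilde Y_a)}\le\mathbb E\,e^{s\lambda_{\max}(M+\sigma_aG)}. \tag{11}$$

Take finitely many unit vectors $z_i$ and a number $\beta\ge s$. Set $f(x)=\big(\sum_ie^{\beta(x_i+z_i^\dagger Mz_i)}\big)^{s/\beta}$, and let $\pi_i$ be the terms of the sum normalized to add to one. Let $D$ be the covariance of the GUE process minus that of the other process. Then

$$\sum_{i,j}D_{ij}\partial_i\partial_jf=sf\Big[s\sum_i\pi_iD_{ii}+\frac{\beta-s}2\sum_{i,j}\pi_i\pi_j(D_{ii}+D_{jj}-2D_{ij})\Big]\ge0.$$

Gaussian interpolation compares the two expectations of $f$. Letting $\beta\to\infty$ and then letting the $z_i$ become dense proves Eq. (11).

Apply Eq. (11) for $a=\ell,\dots,2$ in turn, with independent GUE matrices. The moment generating function of $\lambda_{\max}(\sum_a\tilde Y_a)$ is then at most that of $\sigma\lambda_{\max}(G)$, where $\sigma^2=\sum_a\sigma_a^2\le b^2$. By Eq. (9) and Markov's inequality,

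$$\lambda_{\max}(Y)\le\big(b(1+\epsilon_1)+24\ell^{-1/2}\big)\sqrt K$$

except with probability $e^{-L-cK}+\ell e^{-K}$. Take $\epsilon_1$ small and $\ell$ large, and use $L\le K/2$. ∎

### Section B: Proof of Theorems 1(i) and 2(i)

We first describe the matrices that rarely fail a random test.

**Lemma 2.** Fix $0<\epsilon\le1/2$, and take $K$ large and $p$, $\Gamma$ as in Lemma 1(a). Let $Z$ be Hermitian with $\Pr(\Gamma^\dagger Z\Gamma\not\ge0)<p/36^2$. Then $t={\rm Tr}Z\ge0$, and $Z$ splits along its eigenvectors as $Z_1+Z_2$ with

$$\|Z_1\|_*\le Ct,\qquad\|Z_2\|_{\rm F}\le\frac t{(1-\epsilon)\sqrt K},$$

where $C$ depends only on $\epsilon$.

*Proof.* Put $n=\lceil16K/\gamma^2\rceil$. Append $n$ zero eigenvalues to $Z$, which leaves the law of $\Gamma^\dagger Z\Gamma$ unchanged. Let $E$ be the projector onto any $n$ orthonormal eigenvectors, and put $a={\rm Tr}(EZ)$.

Apply Lemma 1(a) to $F=\pm E/\sqrt n$, with the sign opposite to that of $a$. With probability at least $p$ there is a unit vector $z$, determined by $\Gamma^\dagger E\Gamma$, such that $w=\Gamma z$ satisfies

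$$\big(\|Ew\|_2^2/n-1\big)\,a\le-\tfrac12\sqrt{K/n}\,|a|.$$

Given $\Gamma^\dagger E\Gamma$, the direction of $Ew$ is uniform in the range of $E$, and $(\mathbb 1-E)w$ is an independent standard Gaussian vector in the complement. Apply Eq. (6) to the traceless matrix $EZ-aE/n$ and to $(\mathbb 1-E)Z$. With conditional probability at least $36^{-2}$,

$$w^\dagger Zw\le\|Ew\|_2^2\,a/n+(t-a)\le t-\tfrac12\sqrt{K/n}\,|a|.$$

By hypothesis the right side cannot be negative. Hence $t\ge0$ and $|a|\le2\sqrt{n/K}\,t$.

Let $Z_1$ contain the $n$ eigenvalues of largest modulus, and let $Z_2=Z-Z_1$. Treating the positive and negative eigenvalues separately, we obtain

$$\|Z_1\|_*\le4\sqrt{n/K}\,t\le Ct,\qquad\|Z_2\|\le\|Z_1\|_*/n\le\gamma t/K.$$

Suppose that $(1-\epsilon)\sqrt K\|Z_2\|_{\rm F}>t$. Then Lemma 1(a) applies to $F=-Z_2/\|Z_2\|_{\rm F}$. With probability at least $p$, it gives a unit vector $z$ such that $w=\Gamma z$ satisfies $w^\dagger Z_2w<{\rm Tr}Z_2-t$. This $z$ is independent of the component of $\Gamma$ in the range of $Z_1$. By Eq. (6), $w^\dagger Z_1w\le{\rm Tr}Z_1$ with conditional probability at least $1/36$. Thus $w^\dagger Zw<0$ with probability at least $p/36$, a contradiction. ∎

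*From the sampled tests to a fresh test.* Whether $V^\dagger XV\ge0$ is decided by the signs of the $k$ coefficients of its characteristic polynomial. These have degree $O(k)$, and $X$ has $d^2$ real parameters. The sets $\{V:V^\dagger XV\not\ge0\}$ therefore have VC dimension $v=O(d^2\ln2k)$ [18].

By the $\varepsilon$-net theorem [19], with probability at least $1-1/N$ the sample meets every such set of measure at least $Cv\ln N/N$. Assume this event, which does not involve $\cal A$. Every $X$ passing the sampled tests then fails a fresh test with probability at most $Cd^3\ln N/N$. This is below $p/36^2$ when $N\ge d^C$ with $C$ large, because $p=N^{c-1}/4$.

*Splitting the error.* Let $X$ have unit trace and pass the tests, and put $\Delta=X-\rho$. Let $P$ be a rank-$r$ projector whose range contains that of $\rho$. Set

$$Q=\mathbb 1-P,\qquad Z=QXQ=Q\Delta Q,\qquad H=\Delta-Z.$$

Then $H$ has rank at most $2r$ and $\|H\|_{\rm F}\le\|\Delta\|_{\rm F}$. Since ${\rm Tr}\Delta=0$,

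$$t={\rm Tr}Z=-{\rm Tr}(PH)\le\sqrt r\,\|H\|_{\rm F}.$$

For a fresh $V$, the kernel of $PV$ has dimension $k-r$ and is independent of $QV$. Restricted to this kernel, $V^\dagger XV$ becomes $\Gamma^\dagger Z\Gamma$, where $\Gamma$ is standard Gaussian on the range of $Q$ with $k-r$ columns. So Lemma 2 applies with strength $K(k-r,L)$.

By homogeneity and continuity, $K(k-r,L)/K\to1$ uniformly as $r/K\to0$. For any prescribed $\epsilon_1>0$, we may thus choose the constants of the theorem so that

$$\|Z_1\|_*\le C_1\sqrt r\,\|H\|_{\rm F},\qquad\|Z_2\|_{\rm F}\le(1+\epsilon_1)\sqrt{r/K}\,\|H\|_{\rm F}, \tag{12}$$

where $C_1$ depends only on $\epsilon_1$.

*Theorem 1(i).* We have $\mu K\ge(1+\epsilon)r$. For $\epsilon_1=\epsilon/8$, tightness and Eq. (12) give

$$\|{\cal A}[Z_2]\|_2\le(1-\epsilon/8)\|H\|_{\rm F}.$$

Every vector $v$ in the range of $Z_1$ has $v^\dagger Hv=0$. Applying Eq. (3) to each eigenprojector of $Z_1$ gives

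$$|\langle{\cal A}[H],{\cal A}[Z_1]\rangle|\le\delta_{2r+1}\|H\|_{\rm F}\|Z_1\|_*\le cC_1\|H\|_{\rm F}^2.$$

Now expand $\|{\cal A}[H]\|_2^2=\langle{\cal A}[H],{\cal A}[\Delta-Z_1-Z_2]\rangle$ to obtain

$$\big[1-c-cC_1-(1+c)(1-\epsilon/8)\big]\|H\|_{\rm F}\le(1+c)\|{\cal A}[\Delta]\|_2.$$

For small $c$ the bracket is at least $\epsilon/16$. Hence $\|H\|_{\rm F}$, $\|Z_2\|_{\rm F}$, $\|Z_1\|_*/\sqrt r$ and $\|{\cal A}[Z_1]\|_2=\|{\cal A}[\Delta-H-Z_2]\|_2$ are all at most $C\|{\cal A}[\Delta]\|_2$. Equation (4) with $s=r$ gives the same bound for $\|Z_1\|_{\rm F}$. This proves Eq. (2). ∎

*Theorem 2(i).* Equation (12) implies

$$\|\Delta\|_*\le\sqrt{2r}\|H\|_{\rm F}+\|Z_1\|_*+\sqrt d\|Z_2\|_{\rm F}\le C\sqrt{r(1+d/K)}\,\|\Delta\|_{\rm F}.$$

Insert this in Eq. (4). For the stated $s$, the last term there is at most $\|\Delta\|_{\rm F}/2$, which gives Eq. (2). ∎

### Section C: Proof of Theorems 1(ii) and 2(ii)

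We may assume $\Phi(\mathbb 1)=\mathbb 1$ for every test. Indeed, $-\|X\|\Phi(\mathbb 1)\le\Phi(X)\le\|X\|\Phi(\mathbb 1)$, so we can restrict to the range of $\Phi(\mathbb 1)$ and conjugate by $\Phi(\mathbb 1)^{-1/2}$. Appending diagonal entries ${\rm Tr}X/d$ restores the size $k$. The adjoint $\Phi^*$ then maps states to states.

In particular, for each $z\neq0$, a Gaussian vector $g$ almost surely satisfies $z^\dagger\Phi(gg^\dagger)z>0$. Each independent summand therefore raises the rank of $\sum_i\Phi(g_ig_i^\dagger)$ until it is full. This proves the remark that tests of size $k\le r$ are inactive at a random rank-$r$ state.

Let $\rho=\Gamma\Gamma^\dagger/\tau$ be a random rank-$r$ state, with $\tau={\rm Tr}(\Gamma\Gamma^\dagger)$. The lower tail of the gamma distribution gives $\Pr(\tau\le(1-a)rd)\le e^{-a^2rd/2}$. For an orthogonal projection $\Pi$ onto a space of traceless Hermitian matrices, put

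$$X=\mathbb 1/d+\Pi\rho,\qquad\text{so that}\qquad\tau\,\Phi(X)=(\tau/d)\mathbb 1+\Phi\big(\Pi(\Gamma\Gamma^\dagger)\big). \tag{13}$$

As in the lower bound for subspace constraints in [10], we estimate one test and take a union bound. Here the only randomness is in the state, which allows the tests to depend on $\cal A$.

*Theorem 1(ii).* Take $\Pi=\mu{\cal A}^*{\cal A}$, so that ${\cal A}[X]={\cal A}[\rho]$. Since $\mu\le r/K\le c$ and $1/d\le c/r\le c\|\rho\|_{\rm F}^2$, we have $\|X\|_{\rm F}^2\le3c\|\rho\|_{\rm F}^2$. This gives the claimed distance for small $c$.

It remains to show that $X$ passes the tests. Let ${\cal D}=\Pi-\mu\,{\rm id}$. If $M$ has rank at most two and $\|M\|_{\rm F}\le1$, then

$$\|{\cal D}M\|_{\rm F}^2=(1-2\mu)\|\Pi M\|_{\rm F}^2+\mu^2\|M\|_{\rm F}^2\le(1+c)\mu,\qquad\|{\cal D}M\|\le c\mu.$$

The second bound is Eq. (3) with $M'$ a rank-one projector. For $B\in\cal B$, the matrix $\Phi^*(B)$ is a state or a difference of two states divided by $\sqrt2$. It is a convex combination of such matrices $M$, so it obeys the same two bounds. Therefore

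$$F(B)=-\frac{\mathbb 1_r\otimes{\cal D}\Phi^*(B)}{\sqrt{(1+c)\mu r}}$$

has $\|F(B)\|_{\rm F}\le1$ and $\|F(B)\|\le c\sqrt{\mu/r}\le c/\sqrt K$. Let $Y$ be the matrix of Lemma 1(b), with $g$ formed from the columns of $\Gamma$. Using ${\cal D}\mathbb 1=-\mu\mathbb 1$, Eq. (13) becomes

$$\tau\,\Phi(X)=(\tau/d-\mu r)\mathbb 1+\mu\,\Phi(\Gamma\Gamma^\dagger)-\sqrt{(1+c)\mu r}\;Y.$$

The middle term is positive semidefinite. On the event $\tau\ge(1-\epsilon/8)rd$, the test can fail only if

$$\lambda_{\max}(Y)>\frac{1-\epsilon/8-c}{\sqrt{1+c}}\sqrt{\frac r\mu}\ge(1+\epsilon/4)\sqrt K,$$

where we used $r/\mu\ge K/(1-\epsilon)$ and took $c$ small. By Lemma 1(b), this has probability at most $e^{-cK}/N$. Summing over the $N$ tests, and adding the probability that $\tau$ is too small, completes the proof. ∎

*Theorem 2(ii).* Let ${\cal A}_0$ be the restriction of $\cal A$ to traceless matrices. Let $\Pi$ project onto the eigenspaces of ${\cal A}_0^*{\cal A}_0$ with eigenvalue above $\theta=d^2/(16\kappa^2m)$.

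For traceless $M$, independence of $\tau$ and $\rho$ gives $\mathbb E({\rm Tr}M\rho)^2=\|M\|_{\rm F}^2/(d(dr+1))$. There are at most $m$ nonzero eigenvalues, so

$$\mathbb E\|\Pi\rho\|_{\rm F}^2\le\frac m{rd^2}\le\frac1{16r},\qquad\mathbb E\|{\cal A}[X-\rho]\|_2^2\le\frac{m\theta}{rd^2}=\frac1{16\kappa^2r}.$$

By Markov's inequality, with probability at least $1/2$ we have both

$$\|X-\rho\|_{\rm F}^2=\|\rho\|_{\rm F}^2-\frac1d-\|\Pi\rho\|_{\rm F}^2\ge\frac1{2r},\qquad\kappa^2\|{\cal A}[X-\rho]\|_2^2\le\frac1{4r}.$$

On this event Eq. (2) is violated, so $X$ must fail some test.

On the other hand, every state $\sigma$ satisfies $\|\Pi\sigma\|_{\rm F}^2\le\|{\cal A}[\sigma-\mathbb 1/d]\|_2^2/\theta\le\nu:=4/\theta$. Since $v^\dagger(\Pi\sigma)v={\rm Tr}(\Pi(vv^\dagger)\,\Pi\sigma)$, we also have $\|\Pi\sigma\|\le\nu$. Apply Eq. (7) with $\alpha=\sqrt{r\nu}$ and $\beta=\nu$. Except with probability $Ne^{-2K}\le e^{-6}$, all the tests satisfy

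$$\big\|\Phi(\Pi(\Gamma\Gamma^\dagger))\big\|\le8\sqrt{r\nu K}+16\nu K.$$

Moreover $\tau/d\ge r/4$ except with probability $e^{-9/8}$, because $rd\ge4$. If $\nu K/r$ were below a small absolute constant, Eq. (13) would show that $X$ passes every test with probability greater than $1/2$. Hence $\nu K\ge cr$, which is the claim. ∎

### Section D: Proof of Theorem 3

Put $\delta=\delta_2$ and $W={\cal A}^*{\cal A}[X]$, and let $w_1,\dots,w_d$ be the columns of $W$. We lift each column in the manner of Shor [20], keeping only small principal submatrices. Introduce Hermitian $d\times d$ matrices $T_1,\dots,T_d$, put $S=\sum_jT_j$, and impose the following constraints.

1. For each $j$, every $3\times3$ principal submatrix of $\begin{pmatrix}1&w_j^\dagger\\w_j&T_j\end{pmatrix}$ that contains the first row is positive semidefinite.
2. ${\rm Tr}S\le(1+\delta)/\mu$.
3. $\|S-X\|_{\rm F}\le4\delta/\sqrt\mu$.

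The third constraint can be written as $d^2$ inequalities $|(S-X)_{il}|^2\le s_{il}$ of size 2, together with a linear bound on $\sum s_{il}$. There are $O(d^3)$ inequalities in total.

*Every state is feasible.* Let $X=\rho$ be pure, and put $M=W-\rho$. Equation (3) gives $\|M\|\le\delta$. Tightness gives

$${\rm Tr}W^2=\|{\cal A}[\rho]\|_2^2/\mu\in\big[(1-\delta)/\mu,\,(1+\delta)/\mu\big],$$

and hence $\|M\|_{\rm F}^2={\rm Tr}W^2-2\|{\cal A}[\rho]\|_2^2+1\le2/\mu$. It follows that

$$\|W^2-\rho\|_{\rm F}=\|\rho M+M\rho+M^2\|_{\rm F}\le2\delta+\delta\sqrt{2/\mu}\le4\delta/\sqrt\mu. \tag{14}$$

The choice $T_j=w_jw_j^\dagger$, for which $S=W^2$, thus satisfies all the constraints. Mixed states are feasible by convexity.

*The error bound.* Let $X$ be feasible with the same record as a pure state $\rho$. Then $X$ and $\rho$ give the same $W$. By constraint 1 and Schur complements, the matrix

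$$R=S-W^2=\sum_j(T_j-w_jw_j^\dagger)$$

has $R_{ii}\ge0$ and $|R_{il}|^2\le R_{ii}R_{ll}$. Therefore $\|R\|_{\rm F}\le{\rm Tr}R\le2\delta/\mu$, by constraint 2. Combining this with constraint 3 and Eq. (14),

$$\|X-\rho\|_{\rm F}\le\|X-S\|_{\rm F}+\|R\|_{\rm F}+\|W^2-\rho\|_{\rm F}\le10\delta/\mu.\qquad∎$$
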